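\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\Q}{\mathcal Q}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Determinism with Feedback: An Exact Criterion and a Determinant Law for Recurrent Charge-Conserving Spiking Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
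\maketitle

\begin{abstract}
Asynchronous neuromorphic hardware does not control the timing of its spikes, yet it must return reproducible results. Yan, You, He and Zhang proved that charge-conserving spiking neural networks (SNNs) do so when their connectivity is acyclic. We treat arbitrary connectivity. For finite-level neurons with signed weights, a polynomial-time interval iteration gives the exact long-run range of every output over all timings. This yields a necessary and sufficient condition for determinism and a bound on the settling time. We then measure how often the condition holds. For independent inputs with densities, its probability is at least $\det(I-G)$ whenever an explicit row rescaling $G$ of the absolute weight matrix has spectral radius below one. The bound is attained, does not depend on the number of levels, and equals one for acyclic networks. Under a row-sum condition, the expected timing-induced spread of each output decays exponentially in the girth, uniformly in the network size. The acyclic theorem is thus the extreme case of a sharp quantitative law for feedback.
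\end{abstract}

\section{Introduction}

Spiking neural networks (SNNs) compute by exchanging events without a global clock. The delays, synaptic waveforms and refractory periods that order these events vary between executions. \citet{yan2026} showed that conservation of charge can make this variation irrelevant. Their main result (Theorem~4.5 there) states that an \emph{acyclic} network of charge-conserving neurons stops after finitely many spikes, with an output $\kappa^*$ that solves
\begin{equation}\label{eq:fp}
\kappa=\phi(u+W\kappa).
\end{equation}
Here $W$ is the weight matrix, $u$ is the aggregate input charge, and $\phi$ is the componentwise terminal map of the neurons. They give examples of failure under feedback and leave the stability of recurrent networks to future work.

Lateral inhibition and equilibrium layers both require feedback. The usual remedy is to make it contractive, but this is unavailable here, because $\phi$ is a step function and has no finite Lipschitz constant. We therefore ask: \textbf{on which inputs is a recurrent charge-conserving network deterministic, and how many such inputs are there?}

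We answer both parts through the range of outputs that timing can sustain. Our results are the following.
\begin{itemize}
\item \textbf{An exact criterion for every topology.} A box $K^*(u)$, computable in polynomial time, eventually contains the output of every execution, and one execution attains both ends of each of its sides forever. Hence $u$ is deterministic if and only if $K^*(u)$ is a point (Theorem~\ref{thm:criterion}). Weights and synaptic kernels may be signed, and readouts need not be monotone.
\item \textbf{A sharp determinant law and its local form.} A random input is deterministic with probability at least $\det(I-G)$, where $G$ is a row rescaling of $|W|$ with spectral radius below one (Theorem~\ref{thm:det}). For two-level neurons and sufficiently wide uniform inputs, the probability equals this determinant for every $W$. Theorem~\ref{thm:local} bounds the spread of a single output independently of the network size.
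\item \textbf{Guarantees at every bit width.} For unit-step quantizers with nonnegative kernels and $\rho(|W|)<1/2$, and for any input distribution, a fixed change of each bias by at most a quarter step makes a fraction at least $\det(I-2|W|)$ of the inputs deterministic (Corollary~\ref{cor:dither}). The representation by quantized artificial neural networks (QANNs) also extends to recurrent SNNs (Corollary~\ref{cor:qann}).
\end{itemize}

\section{Related Works}

\paragraph{Conservation and order independence.}
The closest work is \citet{yan2026}, whose model we use. We know of no extension of their theorem to recurrent networks. Abelian networks \citep{bond2016} have order-independent outputs on graphs with cycles, but their processors never withdraw a message. The neurons considered here emit spikes of both signs.

\paragraph{Asynchronous iterations and cyclic circuits.}
A linear iteration converges under all asynchronous schedules exactly when $\rho(|W|)<1$ \citep{chazan1969}. For nonlinear maps, convergence is established by nested boxes \citep{bertsekas1983,uresin1990}. For Boolean circuits with cycles, the corresponding test is ternary simulation \citep{malik1994}, which \citet{mendler2012} proved exact under non-inertial delays. Theorem~\ref{thm:criterion} belongs to this line. Its sufficiency half is the nested-box argument, and its necessity half borrows from Chazan and Miranker the choice of delays according to the signs of the weights. The additional constraints here are that each synapse has one fixed kernel and that a neuron moves one level at a time. These works address a given map or circuit. Our main new results, Theorems~\ref{thm:det} and~\ref{thm:local}, measure the set of inputs on which the test succeeds.

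\paragraph{Implicit networks.}
Well-posedness of Equation~(\ref{eq:fp}) is understood for Lipschitz activations \citep{elghaoui2021}. In that setting \citet{jafarpour2022} propagate intervals through a network of doubled width, a device we reuse in Section~\ref{sec:qann}. \citet{li2026} study the quantization of the weights of equilibrium networks. With quantized activations, arbitrarily weak feedback already destroys determinism on an open set of inputs (Corollary~\ref{cor:acyclic}).

\paragraph{Determinants in threshold systems.}
Determinants give the number or volume of recurrent configurations in sandpile and avalanche models \citep{dhar1990,gabrielov1993}, and appear in the multivariate ballot theorem \citep{chaumont2016}. The linear threshold model with uniform thresholds is equivalent to a random choice of at most one parent per node \citep{kempe2003}. These systems are monotone. We take from the last work the idea of revealing thresholds gradually, and our martingale is modelled on the classical martingale proof of the ballot theorem. Our intervals shrink from both ends under signed weights, and all thresholds of a neuron share one random input.

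\section{Recurrent Charge-Conserving SNNs}\label{sec:model}

We write $|W|$ for the entrywise absolute value, $\rho$ for the spectral radius, and $\|W\|_\infty$ for the largest row sum of $|W|$. For $E\subseteq\R$, $|E|$ is its Lebesgue measure and $\conv E$ its convex hull. Vector inequalities are componentwise.

\subsection{Single Neuron Dynamics}

We use the generalized ST-BIF neuron of \citet[Section~5.1]{yan2026}. Their abstract neurons are added in Remark~\ref{rem:general}. Neuron $i\in\{1,\dots,n\}$ has a finite set $\Q_i\ni0$ of discharge levels and a nonconstant readout $\sigma_i:\Q_i\to\R$. Its \emph{thresholds} are the levels other than the smallest, and $m_i$ is their number. Put $m=\max_i m_i$ and $N=\sum_i m_i$. The decoding $\D_i(z)$ is the largest level not exceeding $z$, or the smallest level if there is none, and $\phi_i=\sigma_i\circ\D_i$.

By charge conservation, the cumulative inflow $z_i(t)$ equals the discharge $Q_i(t)\in\Q_i$ plus the charge on the membrane. The membrane potential can therefore be eliminated. The neuron is \emph{silent} when $Q_i(t)=\D_i(z_i(t))$, and it obeys two rules.
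\begin{itemize}
\item[(N1)] $Q_i$ is right-continuous, starts at $0$, and has finitely many jumps (spikes) in bounded time. A spike at time $t$ requires $\D_i(z_i(t))\ne Q_i(t^-)$ and moves $Q_i$ one level toward $\D_i(z_i(t))$.
\item[(N2)] A neuron that is non-silent at all times after $t$ spikes after $t$.
\end{itemize}
Refractory periods and internal clocks are otherwise arbitrary. The \emph{latency is at most $\lambda$} if a neuron that is non-silent throughout $[t,t+\lambda]$ always spikes in $(t,t+\lambda]$.

\subsection{Network Coupling and Timing}

The output is $\kappa_j(t)=\sigma_j(Q_j(t))$ for $t\ge0$, and $0$ for $t<0$. Integrating the synaptic current of \citet{yan2026}, with each delay absorbed into its kernel, gives
\begin{equation}\label{eq:inflow}
z_i(t)=U_i(t)+\sum_j W_{ij}\int_0^\tau k_{ij}(s)\,\kappa_j(t-s)\,ds .
\end{equation}
The cumulative external charge $U_i(t)$ equals $u_i$ for $t\ge T_{\rm in}$ and is unrestricted before. The kernels satisfy
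\[
\int_0^\tau k_{ij}=1,\qquad \int_0^\tau|k_{ij}|\le\beta ,
\]
where $\beta\ge1$ is fixed throughout. Nonnegative kernels correspond to $\beta=1$. We set $M=\beta|W|$. The interaction graph has an edge $j\to i$ when $W_{ij}\neq0$. Cycles are simple and directed, and include self-loops.

\begin{definition}
A \emph{run} with input $u$ is any choice of $T_{\rm in}$, $\tau$, external charges, kernels and spike times satisfying these conditions. The input $u$ is \emph{deterministic} if all its runs have finitely many spikes and the same terminal output.
\end{definition}

\section{Deterministic Output under Feedback}

We first decide determinism for a given input, and then estimate its probability for a random one.

\subsection{An Exact Criterion}

A \emph{box} $K=\prod_iK_i$ is a product of nonempty compact intervals. Let $c(K)$ be its centre and $d(K)$ its vector of side lengths. Define
\[
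Y_i(K)=(Wc(K))_i+\bigl[-\tfrac12,\tfrac12\bigr]\,(Md(K))_i,
\qquad
F_u(K)=\prod_i\conv\phi_i\bigl(u_i+Y_i(K)\bigr).
\]
The interval $Y_i(K)$ bounds the synaptic charge received by neuron $i$ once the outputs have stayed in $K$ for time $\tau$. Set $K^0=\prod_i\conv\sigma_i(\Q_i)$ and $K^{r+1}=F_u(K^r)$.

\begin{lemma}[The timing envelope]\label{lem:box}
The maps $Y_i$ and $F_u$ preserve inclusion. The boxes $K^r$ decrease and are constant from some index $r^*\le N$ on. Their limit $K^*(u)$ contains every box $B$ with $B\subseteq F_u(B)$.
\end{lemma}

The proof is in Appendix~\ref{app:box}. Each round costs two matrix--vector products and a scan of the levels.

\begin{theorem}[Exact criterion for timing-invariant output]\label{thm:criterion}
Let $W$ and $u$ be arbitrary.
\begin{itemize}
\item[(a)] In every run with input $u$, $\kappa(t)\in K^*(u)$ for all large $t$.
\item[(b)] In some run with input $u$, every $\kappa_i$ equals each endpoint of $K_i^*(u)$ at arbitrarily late times.
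\item[(c)] The following are equivalent: $u$ is deterministic; every run with input $u$ has finitely many spikes; $K^*(u)$ is a single point $\kappa^*$.
\end{itemize}
When the conditions in (c) hold, $\kappa^*$ is the terminal output and the only solution of Equation~(\ref{eq:fp}), and a run with latency at most $\lambda$ has no spike after $T_{\rm in}+(r^*+1)(\tau+m\lambda)$.
\end{theorem}

\emph{Proof sketch.} Outputs confined to $K^r$ force each neuron into $K^{r+1}_i$ after one delay and at most $m$ spikes. For (b), all unresolved neurons follow square waves of a common period. Each synapse reads its source in or out of phase, according to its sign, so that every inflow alternates between its two extremes. Appendix~\ref{app:criterion} has the details.

\begin{corollary}[The acyclic theorem and its converse]\label{cor:acyclic}
If the interaction graph is acyclic, every input is deterministic, and $r^*$ is at most the number of neurons on a longest path. If the graph has a cycle, the non-deterministic inputs contain a nonempty open set.
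\end{corollary}

See Appendix~\ref{app:acyclic}. No class of recurrent networks is thus deterministic on all inputs. What remains is to find the size of the exceptional set.

\subsection{The Determinant Law}

Let $u_1,\dots,u_n$ be independent, with densities $f_1,\dots,f_n$. Only the input is random, and timing remains worst-case. Let $J_i$ be the largest absolute change of $\sigma_i$ between adjacent levels, which is the largest charge that one spike carries. Let $\Delta_i$ be the least distance between two thresholds of neuron $i$. Choose any partition $\mathcal P_i$ of $\R$ into intervals (\emph{cells}) of positive length at most $\Delta_i/2$. For a two-level neuron, put $\Delta_i=\infty$ and $\mathcal P_i=\{\R\}$. Define the \emph{gains}, assumed finite, and the gain matrix by
\begin{equation}\label{eq:gain}
g_i=J_i\sum_{P\in\mathcal P_i}\esssup_P f_i,\qquad G=\diag(g)M .
\end{equation}
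An input that is uniform on an interval of length $\eta\le\Delta_i/2$ allows $g_i=J_i/\eta$. A unimodal density allows $g_i\le J_i(\sup f_i+2/\Delta_i)$. Indeed, for a grid of mesh $\Delta_i/2$, the sum in (\ref{eq:gain}) is at most $\sup f_i$ plus the sum of $f_i$ over the grid, and the latter has mean $2/\Delta_i$ over shifts of the grid. Neither expression involves the number of levels.

The basic estimate concerns one neuron. It trades the output range left open by an interval of inflow against the measure of the inputs for which that interval crosses a threshold.

\begin{lemma}[Single-neuron estimate]\label{lem:one}
For $P\in\mathcal P_i$ and $Y=[a,b]$, let
$E_i(P,Y)=\{v\in P:\D_i(v+a)\ne\D_i(v+b)\}$. Then
\[
|\conv\phi_i(P+Y)|\cdot|E_i(P,Y)|\le J_i\,|Y| .
\]
\end{lemma}

The next lemma replaces the missing Lipschitz constants by random ones. They are dependent, but they satisfy the Jensen inequality that independent variables with means $g_i$ would satisfy.

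\begin{lemma}[Random gains]\label{lem:gain}
There are random vectors $X,d\in[0,\infty)^n$, both functions of $u$, such that:
\begin{itemize}
\item[(i)] almost surely, $d(K^*(u))\le d\le\diag(X)Md$;
\item[(ii)] almost surely, $d_i\le\frac32J_i+\frac12(Gd)_i$ for all $i$;
\item[(iii)] $\E\,\Psi(X)\le\Psi(g)$ for every $\Psi:[0,\infty)^n\to[0,\infty)$ that is nondecreasing and concave in each variable separately.
\end{itemize}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:gains}. For a matrix $A$ and a cycle or walk $C$, write $A(C)$ for the product of the entries of $A$ along $C$.

\begin{theorem}[Determinant law]\label{thm:det}
Let $W$ be any real matrix.
\begin{itemize}
\item[(a)] If $\rho(G)<1$, then
\begin{equation}\label{eq:det}
\Pr[u\text{ is deterministic}]\ \ge\ \det(I-G).
\end{equation}
With no assumption on $\rho(G)$, $\ \Pr[u\text{ is not deterministic}]\le\sum_{\text{cycles }C}G(C)$.
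\item[(b)] Suppose each neuron has a single threshold $\theta_i$, and $u_i$ is uniform on a bounded interval $H_i\supseteq\theta_i-Y_i(K^0)$. Then $\Pr[u\text{ is deterministic}]=\det(I-G)$.
\end{itemize}
\end{theorem}

\emph{Proof sketch.} On a non-deterministic input, Lemma~\ref{lem:gain}(i) forces $\rho(\diag(X)M)\ge1$. The function $\det(I-\diag(x)M)$, set to zero wherever the spectral radius is at least one, is nonincreasing and convex in each $x_i$. Part (a) follows from Lemma~\ref{lem:gain}(iii). In (b), the determinant is a martingale whose final value is the indicator of determinism. The full argument is in Appendix~\ref{app:det}.

\medskip
For an acyclic graph, $G$ is nilpotent and the determinant is one, however large the weights. In (b), the probability does not depend on the signs of the weights, although the set of deterministic inputs does.

In a large network some neuron may well be unreliable while a chosen readout is not. Let $\ell_i$ be the least number of edges in a walk that starts at $i$, follows edges backward, and visits some neuron twice. Put $\ell_i=\infty$ if there is no such walk. In particular, $\ell_i$ is at least the girth, the length of a shortest cycle.

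\begin{theorem}[Local determinism, uniformly in network size]\label{thm:local}
If $\|G\|_\infty\le\gamma$ with $0<\gamma<1$, then for every neuron $i$,
\[
\E\,|K_i^*(u)|\ \le\ 3\,\gamma^{\ell_i}\max_jJ_j .
\]
\end{theorem}

\emph{Proof sketch.} Expand $d\le\diag(X)Md$ backward from $i$, stopping each branch at its first repeated neuron. The coefficients are multilinear in $X$, so Lemma~\ref{lem:gain}(iii) applies. See Appendix~\ref{app:local}.

\subsection{Implications, Examples, and Scope}

\begin{remark}[Abstract neurons off the cycles]\label{rem:general}
A neuron on no cycle needs only the conclusion of \citet[Theorem~4.4]{yan2026}: once its inflow has reached a final value $z$, it stops after finitely many spikes with output $\phi_i(z)$. To see this, take the strongly connected components in topological order. If all neurons upstream of a component $S$ stop, their signals are part of an input episode for $S$, with aggregate charges $u_i+\sum_{j\notin S}W_{ij}\kappa_j^*$. The network is therefore deterministic whenever each component containing a cycle passes the test of Theorem~\ref{thm:criterion} at this input. When there is no such component, this is Theorem~4.5 of \citet{yan2026} in its full generality.

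The determinant law persists for measurable $\phi_i$. The upstream shift is independent of $(u_i)_{i\in S}$, and shifting a density together with its cells preserves $g_i$. Conditioning successively gives the lower bound $\prod_S\det(I-G_S)$, over the components containing a cycle, provided their diagonal blocks satisfy $\rho(G_S)<1$.
\end{remark}

In the next two examples, $\beta=1$, $\Q_i=\{0,1\}$ and $\sigma_i$ is the identity.

\begin{example}[Strong mutual inhibition]
Let $n=2$, $W_{12}=W_{21}=-2$ and $W_{11}=W_{22}=0$. This is the recurrent pair in Example~4.8 of \citet{yan2026}, restricted to two levels. The side $K_i^1$ is a point unless $u_i\in[1,3)$, and resolving one neuron resolves the other. So the non-deterministic inputs form exactly the square $[1,3)^2$. For $u$ uniform on $[0,R]^2$ with $R\ge3$, determinism has probability $1-4/R^2=\det(I-G)$, although $\rho(|W|)=2$.
\end{example}

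\begin{example}[Synchronous convergence is not enough]
Let $n=3$, $u=0$, $W_{21}=W_{31}=W_{12}=1$ and $W_{13}=-1$, with all other weights zero. One synchronous update makes $\kappa_2=\kappa_3$, so the synchronous iteration reaches the unique fixed point $0$ in three steps from any state. Yet $F_0(K^0)=K^0$, so some run spikes forever.
\end{example}

\begin{remark}[Scope]
Theorem~\ref{thm:criterion}(b) uses the freedom in input delivery, delays and refractory windows that the model allows. If timing is restricted further, the criterion remains sufficient and our bounds on failure remain valid, but they may be conservative. As in \citet{yan2026}, all spikes on one synapse share a kernel. Neurons on cycles are required to have finitely many levels.
\end{remark}

\section{Realization with Uniform Quantizers and Correspondence to QANNs}

\subsection{Quarter-Step Bias Correction}

The inputs of a deployed network are correlated, and hidden neurons receive only a bias. The randomness needed above can be supplied by a dither \citep{gray1993} that is added once to the biases.

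\begin{corollary}[Sharp guarantee at every bit width]\label{cor:dither}
Let $\Q_i=\{0,1,\dots,m\}$, let $\sigma_i$ be the identity, and let $\beta=1$. Suppose $\rho(|W|)<1/2$, and let $\xi$ be uniform on $[-\frac14,\frac14]^n$.
\begin{itemize}
\item[(a)] For every $\bar u\in\R^n$, $\ \Pr[\bar u+\xi\text{ is deterministic}]\ge\det(I-2|W|)$.
\item[(b)] For every probability distribution of $\bar u$, there is a fixed $b\in[-\frac14,\frac14]^n$ such that $\bar u+b$ is deterministic with probability at least $\det(I-2|W|)$.
\item[(c)] If $\|W\|_\infty<1/2$, equality holds in (a) for $\bar u=\mathbf 1-\frac12W\mathbf 1$. Moreover, for every $\bar u$ and $i$, the side $K_i^*(\bar u+\xi)$ is a point with probability at least $1-3(2\|W\|_\infty)^{\ell_i}$.
\end{itemize}
\end{corollary}

This is proved in Appendix~\ref{app:dither}. By (c), the determinant is the exact worst case over $\bar u$, for every such $W$ and every $m$. On a single cycle of length $n$ with weights $w\in(0,\frac12)$, the worst-case failure probability is $(2w)^n$. A failure there affects all neurons, since one resolved neuron resolves the rest. Theorem~\ref{thm:local} is therefore sharp up to the factor $3$.

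\subsection{Recurrent SNNs as Acyclic QANNs}\label{sec:qann}

\begin{corollary}[A self-certifying QANN]\label{cor:qann}
Suppose every $\sigma_i$ is nondecreasing. Let $a^0$ and $b^0$ be the lower and upper corners of $K^0$, and consider the acyclic QANN of width $2n$ and depth $N$ given by
\[
a^{r+1}=\phi\Bigl(u+\tfrac{W+M}2a^r+\tfrac{W-M}2b^r\Bigr),\qquad
b^{r+1}=\phi\Bigl(u+\tfrac{W-M}2a^r+\tfrac{W+M}2b^r\Bigr).
\]
Then $u$ is deterministic if and only if $a^N=b^N$, in which case this vector is the terminal output of the SNN.
\end{corollary}

\begin{proof}
Each $\phi_i$ is nondecreasing, so by induction $a^r$ and $b^r$ are the corners of $K^r$. Apply Lemma~\ref{lem:box} and Theorem~\ref{thm:criterion}.
\end{proof}

\section{Conclusion}

We have extended the determinism theorem for charge-conserving SNNs from acyclic graphs to all graphs. Determinism on a given input is decided by an interval iteration. Its probability on a random input is controlled sharply by the weights of the cycles, through $\det(I-G)$, and the bound is the same at every bit width. Since the determinant is a polynomial in the absolute weights, it could serve as a training penalty. Exact criteria for one fixed set of hardware delays, and for synapses that reorder spikes, are left open.

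\appendix

\section{Proofs for the Exact Criterion}

\subsection{Proof of Lemma~\ref{lem:box}}\label{app:box}
\begin{proof}
Let $K',K$ have centres $c',c$ and side lengths $d',d$. The inclusion $K'\subseteq K$ means $|c'-c|\le(d-d')/2$. Since $\beta\ge1$, it implies $|W(c'-c)|\le M(d-d')/2$, that is, $Y_i(K')\subseteq Y_i(K)$ for all $i$. Hence $F_u(K')\subseteq F_u(K)$.

Every value of $F_u$ lies in $K^0$, so the $K^r$ decrease. The endpoints of $K_i^r$ are values of $\sigma_i$, of which there are at most $m_i+1$. Thus side $i$ shrinks at most $m_i$ times, and $r^*\le N$. If $B\subseteq F_u(B)$, then $B\subseteq K^0$, and by induction $B\subseteq F_u(B)\subseteq F_u(K^r)=K^{r+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}
\begin{proof}
\emph{Part (a).} Suppose that $t\ge T_{\rm in}$ and that $\kappa$ lies throughout $[t-\tau,t]$ in a box $K$ with centre $c$ and sides $d$. Then
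\[
\Bigl|\int k_{ij}(s)\kappa_j(t-s)\,ds-c_j\Bigr|=\Bigl|\int k_{ij}(s)\bigl(\kappa_j(t-s)-c_j\bigr)ds\Bigr|\le\beta d_j/2,
\]
and so
\begin{equation}\label{eq:confine}
z_i(t)\in u_i+Y_i(K).
\end{equation}
Set $t_0=T_{\rm in}$, and assume inductively that $\kappa(t)\in K^r$ for $t\ge t_r\ge T_{\rm in}$. By (\ref{eq:confine}), for $t\ge t_r+\tau$ the target $\D_i(z_i(t))$ lies in $L_i=\D_i(u_i+Y_i(K^r))$, which is a set of consecutive levels. By (N1), $Q_i$ cannot leave $L_i$ after this time. While $Q_i\notin L_i$, the neuron is non-silent, so it spikes again by (N2), and each spike moves it toward $L_i$. After at most $m$ spikes we have $Q_i\in L_i$, and hence $\kappa_i\in K_i^{r+1}$, forever. This defines $t_{r+1}$ and proves (a). With latency at most $\lambda$ we may take $t_{r+1}=t_r+\tau+m\lambda$.

\emph{Part (b).} Let $c,d$ be the centre and sides of $K^*=K^*(u)$. Write $u_i+Y_i(K^*)=[z_i^-,z_i^+]$ and $L_i=\D_i([z_i^-,z_i^+])$, so that $K_i^*=\conv\sigma_i(L_i)$. Choose levels $p_i\le p_i'$ in $L_i$ and a sign $\epsilon_i\in\{\pm1\}$ with
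\[
\sigma_i(p_i)=c_i-\epsilon_id_i/2,\qquad \sigma_i(p_i')=c_i+\epsilon_id_i/2,
\]
taking $p_i=p_i'$ if $d_i=0$. Call $i$ \emph{active} if $d_i>0$, and \emph{passive} otherwise.

We first prescribe the outputs. During $(0,1)$ every neuron moves from $0$ to $p_i$, one level at a time, and it stays at $p_i$ on $[1,2]$. For each integer $a\ge2$, an active neuron moves during $(a,a+\frac14)$ from $p_i$ up to $p_i'$ if $a$ is even, and from $p_i'$ down to $p_i$ if $a$ is odd. It is refractory between these spikes. A passive neuron stays at $p_i$ until time $3$, and its output is prescribed to be $c_i$ for all $t\ge1$. Thus, for all $j$ and all integers $a\ge1$,
\begin{equation}\label{eq:wave}
\kappa_j(t)=c_j+(-1)^a\epsilon_jd_j/2\qquad\text{on }[a+\tfrac14,a+1],
\end{equation}
and $\kappa(t)\in K^*$ for all $t\ge1$.

Let $h_1$ and $h_2$ be the uniform densities on $[\frac12,\frac34]$ and $[\frac32,\frac74]$. With $s_{ij}=\epsilon_j\sgn W_{ij}$ and $\sgn0=1$, set
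\[
k_{ij}=\tfrac{1-\beta s_{ij}}2\,h_1+\tfrac{1+\beta s_{ij}}2\,h_2,\qquad \tau=\tfrac74,\qquad T_{\rm in}=3 .
\]
These kernels have integral $1$ and absolute integral $\beta$. The synaptic term in (\ref{eq:inflow}) is now a known bounded function of time. Only finitely many spikes are prescribed in $(0,3)$. Choose a piecewise linear $U_i$ with $U_i(0)=0$ and $U_i=u_i$ on $[3,\infty)$, which is sufficiently positive at the upward spikes of neuron $i$ in $(0,3)$ and sufficiently negative at the downward ones. These spikes then obey (N1).

Now let $a\ge3$ and $t\in[a,a+\frac14]$. The density $h_1$ reads $\kappa_j$ within the interval of (\ref{eq:wave}) with index $a-1$, and $h_2$ reads it within the interval with index $a-2$. Hence
\[
W_{ij}\int k_{ij}(s)\kappa_j(t-s)\,ds=W_{ij}c_j+(-1)^a\beta|W_{ij}|d_j/2 .
\]
So $z_i(t)=z_i^+$ for even $a$, and $z_i(t)=z_i^-$ for odd $a$. Since $\D_i(z_i^-)\le p_i\le p_i'\le\D_i(z_i^+)$, every prescribed spike of an active neuron obeys (N1). Active neurons spike forever, so they obey (N2).

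Finally, let each passive neuron spike at every integer time $a\ge3$ at which (N1) permits a spike. It then obeys (N2). By (\ref{eq:confine}) its level stays in $L_i$, where $\sigma_i$ is constantly $c_i$. Its output is therefore the prescribed one. We have constructed a run, and (\ref{eq:wave}) gives (b).

\emph{Part (c) and the last assertion.} Determinism includes finite spiking. If $K^*$ is not a point, the run in (b) has infinitely many spikes. If $K^*=\{\kappa^*\}$, the sets $L_i$ in step $r^*$ of the proof of (a) are singletons. No spike then occurs after $t_{r^*+1}$, and the terminal output is $\kappa^*$. The identity $F_u(K^*)=K^*$ is Equation~(\ref{eq:fp}) for $\kappa^*$. Any solution of that equation is a one-point box fixed by $F_u$, so it lies in $K^*$ by Lemma~\ref{lem:box}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:acyclic}}\label{app:acyclic}
\begin{proof}
If $K_j^r$ is a point for every $j$ presynaptic to $i$, then $K_i^{r+1}$ is a point. The acyclic case follows by induction on the longest path ending at $i$.

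Now let $C$ be a cycle. For $i\in C$, choose a threshold $\theta_i$ at which $\phi_i$ jumps, and let $B_i$ be the interval spanned by the two values at that jump. For $i\notin C$, let $B_i=\{\sigma_i(\min\Q_i)\}$. Then $Y_i(B)$ has positive length for $i\in C$. Consider the inputs such that $u_i+Y_i(B)$ contains $\theta_i$ in its interior for $i\in C$, and lies strictly below all thresholds of $i$ for $i\notin C$. They form a nonempty open set, on which $B\subseteq F_u(B)$. There $K^*(u)\supseteq B$ is not a point.
\end{proof}

\section{Construction of the Random Gains}\label{app:gains}

\subsection{Proof of Lemma~\ref{lem:one}}
\begin{proof}
Drop the index $i$, and put $s=b-a$ and $E=E(P,Y)$. Then
\[
E=P\cap\bigcup_\theta\,[\theta-b,\theta-a),
\]
where only the thresholds $\theta\in P+Y$ contribute. Let $k$ be their number. Since $|\conv\phi(P+Y)|\le kJ$, it suffices to show $k|E|\le s$. This is clear for $k\le1$, which covers two-level neurons. Otherwise $|E|\le|P|\le\Delta/2$.

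If $k\ge3$, then $s+\Delta/2\ge(k-1)\Delta$, so $s\ge(k-\frac32)\Delta\ge k\Delta/2\ge k|E|$. If $k=2$ and $s\ge\Delta$, then $2|E|\le\Delta\le s$.

It remains to treat $k=2$ and $s<\Delta$. Let $\theta<\theta'$ be the two thresholds. The interval $P$ meets both $\theta-Y$ and $\theta'-Y$, so it contains the gap $(\theta-a,\theta'-b)$ between them. This gap is disjoint from $E$ and has length at least $\Delta-s$. Hence $|E|\le\Delta/2-(\Delta-s)\le s/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gain}}\label{app:explore}
\begin{proof}
We run the interval iteration while revealing only partial information about $u$.

\emph{Step 1: the cells.} Reveal the cell $P_i$ containing $u_i$, for every $i$, and discard cells of probability zero. Given the cells, the $u_i$ are independent, with laws that we call $\nu_i$. Put
\[
x_i=\frac{J_i\esssup_{P_i}f_i}{\int_{P_i}f_i}.
\]
The $x_i$ are independent, $\E x_i=g_i$, and
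\begin{equation}\label{eq:dens}
\nu_i(E)\le x_i|E|/J_i\qquad\text{for measurable }E\subseteq P_i .
\end{equation}

\emph{Step 2: the exploration.} We maintain a box $B$, a set of \emph{open} neurons, and a set $S_i\ni u_i$ for each open neuron. Initially $B=K^0$, all neurons are open, and $S_i=P_i$. Make $N+1$ sweeps through $1,\dots,n$, skipping neurons that have been closed. On visiting an open neuron $i$, put $Y=Y_i(B)$ and $E=E_i(P_i,Y)$, and ask whether $u_i\in E$.
\begin{itemize}
\item If so, set $S_i=E$ and $B_i=\conv\phi_i(P_i+Y)$.
\item If not, $\phi_i$ is constant on $u_i+Y$. Reveal this constant, make it the single point of $B_i$, and close $i$.
\end{itemize}

The box $B$ only shrinks, and $E\subseteq S_i$ at every visit. At the first visit to $i$ this holds because $B_i=K_i^0$ and $S_i=P_i$. At a later visit it holds because, by induction and Lemma~\ref{lem:box}, $Y$ is contained in the interval used at the previous visit. The inclusion $K^*(u)\subseteq B$ is also preserved, since
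\[
K_i^*=\conv\phi_i(u_i+Y_i(K^*))\subseteq\conv\phi_i(u_i+Y),
\]
and the right side lies in the new $B_i$ in both cases.

As in Lemma~\ref{lem:box}, $B$ changes at most $N$ times, so some sweep leaves it unchanged. After that sweep every open neuron satisfies
\begin{equation}\label{eq:final}
S_i=E_i(P_i,Y_i(B)),\qquad B_i=\conv\phi_i(P_i+Y_i(B)),
\end{equation}
and further sweeps change nothing. At each stage, define
\[
X_i=x_i/\nu_i(S_i)\ \text{ if $i$ is open},\qquad X_i=0\ \text{ if $i$ is closed}.
\]
Initially $X=x$. The vectors in the lemma are the final values of $X$ and of $d=d(B)$.

\emph{Step 3: proof of (iii).} Fix the cells. There are finitely many possible histories of answers and revealed constants, and we discard those of probability zero. Each visit examines a single coordinate of $u$, in a way determined by the preceding history. The set of inputs producing a given history is therefore a product set, whose $i$th factor is $S_i$ when $i$ is open. In particular $\nu_i(S_i)>0$, and given the history, $u_i$ has law $\nu_i(\,\cdot\mid S_i)$.

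A visit to $i$ changes only the coordinate $X_i$. If $\nu_i(E)>0$, its new value has conditional mean
\begin{equation}\label{eq:mart}
\frac{\nu_i(E)}{\nu_i(S_i)}\cdot\frac{x_i}{\nu_i(E)}=X_i .
\end{equation}
If $\nu_i(E)=0$, its new value is $0\le X_i$. By concavity and monotonicity in coordinate $i$, the visit does not increase the conditional expectation of $\Psi(X)$. Thus the final vector satisfies $\E\Psi(X)\le\E\Psi(x)$. Since the $x_i$ are independent, Jensen's inequality in one coordinate at a time gives $\E\Psi(x)\le\Psi(g)$.

\emph{Step 4: proof of (i).} We have $d(K^*(u))\le d$ because $K^*(u)\subseteq B$. Closed neurons have $d_i=0$. For an open neuron, (\ref{eq:final}) and Lemma~\ref{lem:one} give $d_i|S_i|\le J_i(Md)_i$. By (\ref{eq:dens}), $d_i\nu_i(S_i)\le x_i(Md)_i$, which is $d_i\le X_i(Md)_i$.

\emph{Step 5: proof of (ii).} Closed neurons and two-level neurons have $d_i\le J_i$. For any other neuron, $P_i+Y_i(B)$ has length at most $\Delta_i/2+(Md)_i$, so it contains at most $\frac32+(Md)_i/\Delta_i$ thresholds. Therefore $d_i\le\frac32J_i+(J_i/\Delta_i)(Md)_i$. Finally,
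\[
1=\sum_{P\in\mathcal P_i}\int_Pf_i\le\frac{\Delta_i}2\cdot\frac{g_i}{J_i},
\]
so $J_i/\Delta_i\le g_i/2$.
\end{proof}

\section{Proofs of the Probability Bounds}

\subsection{A Matrix Lemma}

For a nonnegative square matrix $A$, let $\delta(A)=\det(I-A)$ if $\rho(A)<1$, and $\delta(A)=0$ otherwise. The following facts are elementary consequences of Perron--Frobenius theory and of the cycle expansion of the determinant.

\begin{lemma}\label{lem:matrix}
On $[0,\infty)^n$, the function $x\mapsto\delta(\diag(x)M)$ takes values in $[0,1]$, and is nonincreasing and convex in each variable separately. Also, $\delta(A)\ge1-\sum_CA(C)$ for every nonnegative $A$, where the sum is over cycles.
\end{lemma}

\begin{proof}
The spectral radius of a nonnegative matrix is an eigenvalue, and it is continuous and nondecreasing in the entries. Moreover, $\det(I-A)>0$ when $\rho(A)<1$.

Let $A(t)=\diag(x)M$ with $x_i=t$ and the other coordinates fixed. Then $\alpha(t)=\det(I-A(t))$ is affine. If $\rho(A(0))\ge1$, then $\delta(A(t))=0$ for all $t$. If $\rho(A(t))<1$ for all $t\ge0$, then $|\alpha(t)|\le2^n$, so $\alpha$ is constant. Otherwise $\rho(A(t))$ first equals $1$ at some $t_0>0$. Then $\alpha>0$ on $[0,t_0)$ and $\alpha(t_0)=0$, so $\alpha$ is decreasing and $\delta(A(t))=\max(\alpha(t),0)$. In each case the function is nonincreasing and convex. It is at most $\delta(0)=1$.

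For the last claim, suppose first that $\rho(A)<1$, and put $v=(I-A)^{-1}\mathbf 1\ge\mathbf 1$. The matrix $A'_{ij}=A_{ij}v_j/v_i$ is similar to $A$, has the same cycle weights, and has row sums below one. Let each $i$ independently select $j$ with probability $A'_{ij}$, and select nothing with the remaining probability. Distinct cycles can be selected together only if they are vertex-disjoint. By inclusion--exclusion,
\[
\Pr[\text{no cycle is selected}]=\sum_{\{C_1,\dots,C_k\}\text{ disjoint}}(-1)^kA(C_1)\cdots A(C_k)=\det(I-A).
\]
The union bound gives the claim. If $\rho(A)\ge1$, apply this to $tA$ and let $t\uparrow1/\rho(A)\le1$. The determinant tends to zero, so $\sum_CA(C)\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}
\begin{proof}
\emph{Part (a).} Put $A=\diag(X)M$ with $X$ from Lemma~\ref{lem:gain}. If $u$ is not deterministic, then $d\ne0$ by Theorem~\ref{thm:criterion}. Since $0\le d\le A^kd$ for all $k$, we get $\rho(A)\ge1$ and $\delta(A)=0$. Lemma~\ref{lem:matrix} allows us to apply Lemma~\ref{lem:gain}(iii) to $\Psi(x)=1-\delta(\diag(x)M)$. This gives
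\[
\Pr[u\text{ is not deterministic}]\le\E\Psi(X)\le1-\delta(G)\le\sum_CG(C).
\]

\emph{Part (b).} We follow the exploration of Appendix~\ref{app:explore}. Here $P_i=\R$ and $x_i=g_i=J_i/|H_i|$. An open neuron always has $B_i=K_i^0$, of length $J_i>0$. At a visit to $i$, the set $E$ is $\theta_i-Y_i(B)$ with one endpoint removed, and it lies in $H_i$. Hence
\begin{equation}\label{eq:exact}
\nu_i(E)=(Md(B))_i/|H_i| .
\end{equation}

We claim that $Z=\det(I-\diag(X)M)$ is a martingale along the exploration. It is affine in $X_i$, so (\ref{eq:mart}) handles every visit with $\nu_i(E)>0$. If $\nu_i(E)=0$, then by (\ref{eq:exact}) every $j$ with $M_{ij}>0$ is closed. Such a $j$ differs from $i$ and has $X_j=0$. Every cycle through $i$ therefore has weight zero in $\diag(X)M$. By the cycle expansion, $Z$ does not depend on $X_i$, and the visit leaves it unchanged. This proves the claim.

The initial value of $Z$ is $\det(I-G)$. The final box satisfies $F_u(B)=B$. Indeed, for an open neuron, $u_i\in S_i$ and (\ref{eq:final}) show that $\phi_i$ takes both its values on $u_i+Y_i(B)$. For a closed neuron, it takes only the revealed value. So $B\subseteq K^*(u)$ by Lemma~\ref{lem:box}, and thus $B=K^*(u)$.

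If $u$ is deterministic, all neurons are therefore closed, so $X=0$ and $Z=1$. Otherwise $d\neq0$. By (\ref{eq:final}) and (\ref{eq:exact}), each open neuron has $X_i=J_i/(Md)_i=d_i/(Md)_i$. Hence $d=\diag(X)Md$ and $Z=0$. The final value of $Z$ is the indicator of determinism, and taking expectations proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}
\begin{proof}
Put $J=\max_jJ_j$ and $A=\diag(X)M$. Lemma~\ref{lem:gain}(ii) gives $\max_jd_j\le\frac32J+\frac12\max_jd_j$, so $\max_jd_j\le3J$.

Let $\Omega$ be the finite set of sequences $\omega=(i_0,\dots,i_\ell)$ such that $i_0=i$, every $M_{i_ai_{a+1}}$ is positive, $i_0,\dots,i_{\ell-1}$ are distinct, and $i_\ell$ is one of them. Start from $d_i\le\sum_jA_{ij}d_j$, and substitute the same inequality into every term whose sequence of indices has no repetition yet. This ends after at most $n$ rounds, with
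\[
|K_i^*(u)|\le d_i\le\sum_{\omega\in\Omega}A(\omega)\,d_{i_\ell}\le3J\sum_{\omega\in\Omega}\ \prod_{a=0}^{\ell-1}X_{i_a}M_{i_ai_{a+1}} .
\]
The last sum has nonnegative coefficients and degree at most one in each $X_j$. By Lemma~\ref{lem:gain}(iii), its expectation is at most $\sum_{\omega\in\Omega}G(\omega)$.

The matrix $G/\gamma$ is the transition matrix of a Markov chain with killing. No element of $\Omega$ is a prefix of another, so $\sum_\omega(G/\gamma)(\omega)\le1$. Every $\omega\in\Omega$ has at least $\ell_i$ edges. Hence $\sum_\omega G(\omega)\le\gamma^{\ell_i}$.
\end{proof}

\section{Proof for Uniform Quantizers}\label{app:dither}
\begin{proof}[Proof of Corollary~\ref{cor:dither}]
Here $J_i=1$ and $\Delta_i\ge1$, and $u_i=\bar u_i+\xi_i$ is uniform on an interval of length $\frac12$. We may therefore take $g_i=2$, so that $G=2|W|$. Part (a) is Theorem~\ref{thm:det}(a). Averaging (a) over $\bar u$ and applying Fubini's theorem gives (b). The second claim of (c) follows from Theorem~\ref{thm:local} and Markov's inequality, because $|K_i^*|$ is an integer.

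For the equality in (c), let $w=\|W\|_\infty<\frac12$ and $u=\mathbf 1-\frac12W\mathbf 1+\xi$. Since $\beta=1$, we have $Y_i(K)=\{(Wy)_i:y\in K\}$. For $h\ge1$ and $y\in[0,h]^n$,
\begin{equation}\label{eq:top}
u_i+(Wy)_i=1+\xi_i+\bigl(W(y-\tfrac12\mathbf 1)\bigr)_i\le\tfrac54+w\bigl(h-\tfrac12\bigr)<1+\tfrac h2 .
\end{equation}
Let $h$ be the largest upper endpoint of the sides of $K^*(u)$. If $h\ge2$, then (\ref{eq:top}) puts every side of $F_u(K^*)=K^*$ strictly below $h$, a contradiction. So $K^*(u)\subseteq[0,1]^n$.

By (\ref{eq:top}) with $h=1$, the map $F_u$ agrees on sub-boxes of $[0,1]^n$ with that of the two-level network having the same weights. Lemma~\ref{lem:box}, applied to both networks, shows that their envelopes coincide. Finally, $1-Y_i([0,1]^n)$ is centred at $\bar u_i$ and has length at most $w<\frac12$, so it lies in $\bar u_i+[-\frac14,\frac14]$. Theorem~\ref{thm:det}(b) now gives the probability $\det(I-2|W|)$.
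\end{proof}

\end{document}
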